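# Core Sets That Forget: Erase-Only Unlearning for Every VC Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that stores only a small core set has a simple way to unlearn: erase the deleted record if it is stored, and otherwise do nothing. However, the deleted record may have influenced which other records were stored. We show that the exact system-aware algorithm of Lu, Sekhari and Sridharan (2025) can reveal a deleted feature vector completely in this way. We then ask whether a core set can be chosen so that erasure alone leaves a state indistinguishable from retraining. The answer is yes for every class of finite VC dimension $d$, including classes that have no differentially private learner. On any dataset, our algorithm stores $\tilde O(d)$ records and makes $\tilde O(d^2/\varepsilon)$ more training errors than the best hypothesis. After a set $U$ is erased, the law of its entire state is within a factor $e^{\varepsilon|U|}$ of a fresh run. We also prove that at this memory, any algorithm that ignores requests for unstored records makes $\tilde\Omega(d/\varepsilon)$ errors. We attain that bound when a deletion may discard other stored records as well.

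## 1. Introduction

Unlearning asks a trained system to behave as though some of its records had never been collected. Doing so can take a great deal of memory, because a record that was irrelevant before a deletion may matter afterwards (Ghazi et al., 2023; Cherapanamjeri et al., 2025).

Lu, Sekhari and Sridharan (2025), henceforth LSS, proposed a way around this cost. Their algorithms select a core set $S'\subseteq S$, discard everything else, and answer a request $U$ by refitting on $S'\setminus U$. Their definition, system-aware unlearning, compares the resulting state with training on $S'\setminus U$ rather than on $S\setminus U$.

The set $S'$, however, was chosen while $U$ was present. A selective sampler keeps a record because the records kept earlier did not explain it, so the survivors carry information about those earlier records. *Can a small core set be chosen so that erasing a record also removes its influence on the choice of the others?*

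The obvious approaches are expensive. A uniform subsample forgets perfectly, but needs about $d/\alpha$ records to reach error $\alpha$. Differentially private learning is impossible even for thresholds on the line (Alon et al., 2019). For such classes, choosing the stored indices with differential privacy requires $\Omega(1/\alpha)$ records (Livni et al., 2024). We show that a number of records polylogarithmic in $1/\alpha$ nevertheless suffices.

**Contributions.**

- We show that exact system-aware unlearning can *reveal a deleted feature vector*, even one that is independent of all retained data. This refutes the mutual information guarantee of LSS (Proposition 2.3).
- We give an *erase-only algorithm for every VC class* whose state after deletion is indistinguishable from retraining on $S\setminus U$, with $\delta=0$. It stores $\tilde O(d)$ records regardless of the number of deletions it is tuned for. It needs no assumption on margins, noise, the eluder dimension or the size of the domain (Theorem 3.1).
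- We prove a *tradeoff between memory and error* for all algorithms that ignore requests for unstored records (Theorem 4.1). Up to logarithms, our dependence on $\varepsilon$ is optimal, and at $\varepsilon=0$ uniform subsampling cannot be improved.
- We *match the lower bound*, up to logarithms, when a deletion may discard additional stored records (Theorem 4.2). For erase-only algorithms, a gap of $\tilde O(d)$ in the error remains.

## 2. Setup and Unlearning Definition

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$. A record is a pair $z=(x,y)$ with a unique identifier. A dataset $S$ is a set of at most $n$ records, where $n\ge2$ is public. We write $\mathrm{err}_S(g)$ for the number of records of $S$ on which $g$ errs, and $\mathrm{opt}(S)=\min_{h\in\mathcal H}\mathrm{err}_S(h)$. For a failure probability $\beta\in(0,1)$, put $\ell=\ln(16n/\beta)$. The notation $\tilde O,\tilde\Omega$ hides powers of $\ell$.

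A *scheme* consists of a randomized algorithm $A$ that maps a dataset to a state, deletion maps $\mathrm{Del}_u$ on states, and a rule that reads a classifier from the state. A state stores some of the records and may contain other information.

**Definition 2.1 (Lazy and Erase-Only Schemes).** A scheme is *lazy* if $\mathrm{Del}_u$ leaves the state unchanged when $u$ is not stored, and otherwise returns a state that stores a subset of the other stored records. It is *erase-only* if the state is a tuple $(B_1,\dots,B_T)$ of subsets of $S$, called bags, and $\mathrm{Del}_u$ just removes $u$ from each bag.

**Definition 2.2 ($\varepsilon$-Forgetting).** A scheme is *$\varepsilon$-forgetting* if for all $S$, all $u\in S$ and all events $F$,
$$e^{-\varepsilon}\Pr\big(A(S\setminus\{u\})\in F\big)\le \Pr\big(\mathrm{Del}_uA(S)\in F\big)\le e^{\varepsilon}\Pr\big(A(S\setminus\{u\})\in F\big).$$

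Let $\mathrm{Del}_U$ delete the records of $U$ one at a time. By induction, the laws of $\mathrm{Del}_UA(S)$ and $A(S\setminus U)$ are within a factor $e^{\varepsilon|U|}$. An $(\varepsilon/K)$-forgetting scheme therefore satisfies the inequalities of LSS, Definition 2.3, with $S'=S$ and $\delta=0$, for all $|U|\le K$. As in LSS, $U$ may depend on $S$ but not on the algorithm's randomness.

For an erase-only scheme, Definition 2.2 says that the selection is *jointly* differentially private (Kearns et al., 2014). Whether $u$ is selected may depend strongly on $u$, but the selection of everyone else may not. Further related work is in Appendix A.

### 2.1 Why Is Comparing with $S'\setminus U$ Not Enough?

Algorithm 1 of LSS scans the records in order. It stores $x$ if $x^\top\Sigma^{-1}x>\theta$, where $\Sigma$ is $\lambda I$ plus the sum of the outer products of the vectors stored so far. Feature vectors have norm at most 1, so nothing is stored unless $\lambda\theta<1$.

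**Proposition 2.3.** Let $\lambda\theta\le1/2$ and $n\ge d+1$. There is a random dataset in $\mathbb R^{d+1}$ satisfying the assumptions of LSS such that, when $U$ is its first record and $S'$ is the core set of their algorithm,
$$\mathsf{MI}(U;S\setminus U)=0\qquad\text{and}\qquad \mathsf{MI}(U;S'\setminus U)=d\text{ bits}.$$
Moreover, $S'\setminus U$ determines the deleted feature vector.

**Proof.** Draw $b\in\{0,1\}^d$ uniformly. The first feature vector is
$$x_0=\tfrac{\sqrt3}{2}e_0+\tfrac1{2\sqrt d}\textstyle\sum_{i=1}^d b_ie_i .$$
It is followed by $x_i=\sqrt{\lambda\theta(1+\eta)}\,e_i$ for $i=1,\dots,d$, where $\eta=1/(4d(\lambda+1))$, and then by zero vectors. All norms are at most 1. The labels are independent fair coins, which is the noise model of LSS with parameter vector zero. Thus $U$ is independent of $S\setminus U$.

Since $\|x_0\|^2\ge3/4>\lambda\theta$, the first record is stored. Suppose inductively that $x_j$, for $1\le j<i$, was stored exactly when $b_j=0$. These stored vectors are orthogonal to $x_0$ and $x_i$, so the Sherman–Morrison formula gives
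$$x_i^\top\Sigma^{-1}x_i=\theta(1+\eta)\Big(1-\frac{b_i}{4d(\lambda+\|x_0\|^2)}\Big).$$
This exceeds $\theta$ if $b_i=0$, and is at most $\theta(1-\eta^2)$ if $b_i=1$. Hence $S'\setminus U$ consists of the records $i$ with $b_i=0$. ∎

Theorem 2.4 of LSS asserts that $\mathsf{MI}(U;S'\setminus U)\le\mathsf{MI}(U;S\setminus U)$. Its proof identifies $S\setminus U$ with the pair $(S'\setminus U,(S\setminus S')\setminus U)$. That pair also records how the survivors were split, and the split can depend on $U$.

## 3. Erase-Only Unlearning for VC Classes via Sampling Tables

Fix a deterministic rule $B\mapsto h_B\in\mathcal H$ that minimizes $\mathrm{err}_B$. The classifier of a state $\mathbf B=(B_1,\dots,B_T)$ is the majority vote $g_{\mathbf B}$ of $h_{B_1},\dots,h_{B_T}$, with a fixed rule for ties.

Boosting finds good bags by concentrating each bag on the mistakes of the earlier ones. Later bags then carry information about earlier bags, as in Proposition 2.3. We instead choose all the sampling rates at once, from a family described by arbitrary members of $\mathcal H$, and draw the bags afterwards. Set
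$$L=\lceil\log_2n\rceil,\qquad T=\lceil32\ell\rceil,\qquad G=(n+1)^d,\qquad m=\ln(16TG/\beta),$$
$$M=2T^2m,\qquad J=(T+1)\ln G+\ln(4/\beta).$$
Given rates $a,p\in(0,1]$, also set $N=2Tm/(ap)$.

**Pools and Tables.** The *pools* $\mathbf P=(P_1,\dots,P_T)$ are formed by putting each $z\in S$ in each $P_t$ independently with probability $a$. A *table* $q$ assigns a rate $q_t(z)\in[0,1]$ to each pair $(t,z)$ with $z\in P_t$. Its mass $|q|$ is the sum of its entries.

To *draw bags from $q$*, put each $z\in P_t$ in $B_t$ independently with probability $q_t(z)$. For any record $z$, let
$$\varphi_q(z)=\frac1T\sum_{t=1}^T\Pr\big(h_{B_t}\text{ errs on }z\big),$$
where the probability is over this draw.

**Plans.** A *plan* is any tuple $(h_0,\dots,h_T)\in\mathcal H^{T+1}$. Let $c_t(z)$ count the hypotheses among $h_1,\dots,h_{t-1}$ that err on $z$. The plan assigns to every record the rates
$$q_t(z)=\begin{cases}0&\text{if }h_0\text{ errs on }z,\\ p\,2^{\min\{c_t(z),L\}-L}&\text{otherwise.}\end{cases}\tag{1}$$
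Let $\mathcal Q(\mathbf P)$ be the set of distinct tables obtained by restricting these rates to the pools. By Sauer's lemma, $|\mathcal Q(\mathbf P)|\le G^{T+1}$. Each entry is at most $p$ and takes one of $L+2$ values.

**Cost.** For $h\in\mathcal H$ and an integer $j\ge0$, let
$$\mathrm{Bad}_S(q,h,j)=\{z\in S:\ h\text{ is correct on }z,\ \varphi_q(z)>\tfrac14+jp\}.$$
The cost of a table is
$$\mathrm{cost}_S(q)=(|q|-M)_++\min_{h,\,j}\Big\{j+\tfrac\varepsilon2\,\mathrm{err}_S(h)+\tfrac\varepsilon2\big(|\mathrm{Bad}_S(q,h,j)|-N\big)_+\Big\}.$$

> **Algorithm 1: Erase-Only Unlearning**
>
> **Learn$(S)$**
> 1. Set $p=1/(8J)$ and $a=\varepsilon/(42T(L+2))$. Draw the pools $\mathbf P$.
> 2. Choose $q\in\mathcal Q(\mathbf P)$ with probability proportional to $e^{-\mathrm{cost}_S(q)}$.
> 3. Draw bags $\mathbf B$ from $q$. Store $\mathbf B$ and discard everything else.
>
> **Delete$(u)$**: remove $u$ from every bag.
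>
> **Predict$(x)$**: return $g_{\mathbf B}(x)$.

**Theorem 3.1.** For every $\mathcal H$ of VC dimension $d$ and every $\varepsilon\in(0,1]$, Algorithm 1 is erase-only and $\varepsilon$-forgetting. For every dataset $S$, with probability at least $1-\beta$,
$$\sum_{t=1}^T|B_t|=O(d\ell^3)\qquad\text{and}\qquad \mathrm{err}_S(g_{\mathbf B})\le\mathrm{opt}(S)+O\Big(\frac{d^2\ell^6}{\varepsilon}\Big).$$

**Proof Sketch.** A run of boosting produces a plan. A martingale argument shows that its rates remain good when all the bags are redrawn, so some table has low cost. Step 2 loses at most $J$ in cost, which raises the threshold $1/4$ by at most $Jp=1/8$. The majority vote tolerates this.

For privacy, a record $u$ that lies in no pool changes each cost by at most $\varepsilon/2$. A pooled record changes $\varphi_q$ by at most $p$, and hence changes each cost by $O(1)$. It also splits each table into at most $L+2$ tables for each pool containing it. The rate $a$ makes this case rare enough. The full proof is in Appendix B.

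**Memory Required for Unlearning.** The bound on the number of stored records does not involve $\varepsilon$. Each record is stored with probability at most $aTp\le\varepsilon/d$. Any given request therefore needs no update with probability at least $1-\varepsilon/d$, and it only has to supply an identifier.

**Deletion Capacity and Excess Risk.** Accuracy after deletion follows from indistinguishability.

**Corollary 3.2.** Let $S$ consist of $n$ independent draws from a distribution on which the best risk in $\mathcal H$ is $\nu$. Run Algorithm 1 with parameter $\varepsilon/K$, where $\varepsilon\le1\le K$, and delete any $U$ with $|U|\le K$. With probability at least $1-5\beta$, the state holds $\tilde O(d)$ records and its classifier has risk at most
$$\nu+\tilde O\Big(\sqrt{\frac{\nu d}{n}}+\frac{d^2K}{\varepsilon n}\Big).$$

In the realizable case, risk $\alpha$ is thus reached with $d\cdot\mathrm{polylog}(dK/(\alpha\beta\varepsilon))$ stored records.

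For comparison, Theorem 4.3 of LSS supports $K$ deletions for linear classifiers with $\tilde O(d^2K/\bar\varepsilon^2)$ stored records, where $\bar\varepsilon$ is a margin parameter. Their algorithm has advantages that ours lacks: it is efficient, it outputs a single halfspace, and it stays accurate under deletions aimed at the core set.

## 4. The Price of Lazy Deletion

The next bound holds for every class and allows arbitrary auxiliary information in the state. It also holds when a small additive $\delta$ is permitted.

**Theorem 4.1.** Let $R\ge1$ be an integer with $dR\le n$, and let $s\ge d$. Suppose a lazy scheme satisfies the following on every realizable dataset $S$:

- It stores at most $s$ records in expectation.
- For $|U|\le R$, the probability of any event under either of $\mathrm{Del}_UA(S)$ and $A(S\setminus U)$ is at most $e$ times its probability under the other, plus $1/100$.

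Then on some realizable dataset, its expected number of training errors is at least
$$\frac d{20}\Big\lfloor\frac{dR}{100s}\Big\rfloor .$$

An $\varepsilon$-forgetting scheme allows $R=\lfloor1/\varepsilon\rfloor$. For $d/n\le\varepsilon\le d/(200s)$ it therefore makes $\Omega(d^2/(\varepsilon s))$ errors, which is $\tilde\Omega(d/\varepsilon)$ when $s=\tilde O(d)$.

For $\varepsilon=0$, take $R=\lfloor n/d\rfloor$. When $n\ge200s$ this gives $\Omega(dn/s)$ errors, which a uniform subsample attains up to logarithms. Among lazy schemes, the exponential saving in memory is thus possible only because $\varepsilon>0$.

The lower bound is attained by keeping several independent tuples of bags, and discarding a whole tuple when one of its members is deleted.

**Theorem 4.2.** For every $\mathcal H$ of VC dimension $d$ and every $\varepsilon\in(0,1]$, there is a lazy $\varepsilon$-forgetting scheme that stores $O(d\ell^4)$ records. On every $S$, with probability at least $1-\beta$, it makes at most $\mathrm{opt}(S)+O(d\ell^5/\varepsilon)$ errors.

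Both proofs are in Appendix C. Theorem 4.2 protects a deleted record only against an observer who never saw the discarded tuple. Theorem 3.1 protects it even if everyone else knows whether they were selected, as they would if selection meant being asked for consent to retain their record.

## 5. Conclusion

The choice of a core set can reveal the records that are later erased from it. For every VC class, this leak can be controlled while storing only $\tilde O(d)$ records and leaving the deletion procedure unchanged. At that memory, the optimal excess training error of lazy schemes is $\tilde\Theta(d/\varepsilon)$ in the range of Theorem 4.1.

For erase-only schemes, we have placed the optimum between $\tilde\Omega(d/\varepsilon)$ and $\tilde O(d^2/\varepsilon)$, and we have not determined its dependence on $d$. Our training algorithms are not computationally efficient, and finding an efficient erase-only algorithm for linear classifiers is also open.

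## A. Related Work

The closest work is Livni et al. (2024), who study two privacy requirements for selected subsets. *Counterfactual credit attribution* protects a record conditionally on its not being selected, and they achieve it for all VC classes. It does not protect a record that is selected and later withdrawn: the sampler in Proposition 2.3, with its threshold fixed, satisfies it exactly. *Sample DP-compression* requires the whole set of selected indices to be differentially private. They show that it needs $\Omega(1/\alpha)$ records for classes of infinite Littlestone dimension. Theorem 3.1 shows that this obstruction disappears under joint privacy, where a record's own selection is exempt.

Indistinguishability of the entire state is the perfect unlearning of Neel et al. (2021). Ghazi et al. (2023), Cherapanamjeri et al. (2025) and Radić et al. (2026) study memory when the unlearner receives the deleted records and may update on every request. Jayraj et al. (2026) repair the output of a fixed curation rule after deletions. Wahdany et al. (2026) and Li et al. (2026) give membership inference attacks on data selection, so the general observation that selection leaks is not new.

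Our proofs use several known ideas.

- Doubling the weights of violated points follows Clarkson (1995). Boosting by subsampling was analyzed as randomized compression by da Cunha et al. (2025).
- Beimel et al. (2015) ran the exponential mechanism over the labelings of a private sample, using the fact that a labeling has at most two extensions to a new point.
- Dagan and Feldman (2020) and Li, Wang and Ye (2025) combined that argument with subsampling and a score computed on the full dataset. The latter also minimize over the class inside the score.
- The slack variable $j$ is in the spirit of inverse sensitivity (Asi and Duchi, 2020).

The new step is to select an entire table of boosting rates privately, scoring it by the behavior of freshly drawn bags.

## B. Proofs from Section 3

### B.1 Notation

The parameters satisfy $L,T=O(\ell)$, $m=O(d\ell)$, $J=O(d\ell^2)$ and $M=O(d\ell^3)$. We will use
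$$T\ge8L,\qquad J\ge T,\qquad TGe^{-m}=\beta/16,\qquad ne^{-T/32}\le\beta/16 .$$

### B.2 Proof of Theorem 3.1

*Privacy.* Let $S^+=S\cup\{u\}$, where $u\notin S$ and $|S^+|\le n$. Draw pools $\mathbf P^+$ for $S^+$, and let $\mathbf P$ be these pools with $u$ removed. Then $\mathbf P$ has the law of the pools for $S$. The number $w$ of pools containing $u$ is $\mathrm{Bin}(T,a)$, and is independent of $\mathbf P$.

Condition on $\mathbf P^+$. The rate (1) of a record depends only on that record and the plan. Dropping the entries of $u$ therefore maps $\mathcal Q(\mathbf P^+)$ *onto* $\mathcal Q(\mathbf P)$, and each table has at most $(L+2)^w$ preimages.

Let $\pi(q)=e^{-\mathrm{cost}_S(q)}/Z$ be the law in Step 2 on $(S,\mathbf P)$. Let $\pi^+(q)$ be the probability that Step 2 on $(S^+,\mathbf P^+)$ chooses a preimage of $q$, and let $Z^+$ be its normalizer.

If $w=0$, the two sets of tables coincide, and Lemma B.3 gives
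$$e^{-\varepsilon/2}\le\pi^+(q)/\pi(q)\le e^{\varepsilon/2}.$$
If $w\ge1$, the same lemma bounds the total weight of the preimages of $q$ by $(L+2)^we^{1-\mathrm{cost}_S(q)}$. Together with surjectivity, it also gives $Z^+\ge e^{-2-\varepsilon/2}Z$. In all cases,
$$e^{-\varepsilon/2}\,\mathbb 1\{w=0\}\ \le\ \frac{\pi^+(q)}{\pi(q)}\ \le\ e^{\varepsilon/2}\big(e^3(L+2)\big)^w .\tag{2}$$

Drawing bags from any preimage of $q$ and then erasing $u$ has the same law as drawing bags from $q$. Multiply the numerator and denominator in (2) by the probability that this draw lies in $F$, sum over $q$, and average over the pools. Since $w$ is independent of $\mathbf P$,
$$\Pr(\mathrm{Del}_uA(S^+)\in F)\le e^{\varepsilon/2}\big(1+ae^3(L+2)\big)^T\Pr(A(S)\in F),$$
$$\Pr(\mathrm{Del}_uA(S^+)\in F)\ge e^{-\varepsilon/2}(1-a)^T\Pr(A(S)\in F).$$
We have $aT(L+2)=\varepsilon/42$ and $e^3<21$. The first factor is therefore at most $e^\varepsilon$, and the second is at least $e^{-\varepsilon}$.

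*Accuracy and memory.* By Lemma B.1, with probability at least $1-\beta/4$ some table has cost at most $\frac\varepsilon2\mathrm{opt}(S)$, as witnessed by $h=h^*$ and $j=0$. By Theorem D.4, except with further probability $\beta/4$, the chosen table satisfies
$$\mathrm{cost}_S(q)\le\tfrac\varepsilon2\mathrm{opt}(S)+J.$$
Let $(h,j)$ attain the minimum in its cost. Since $\mathrm{err}_S(h)\ge\mathrm{opt}(S)$ and the other terms are nonnegative,
$$|q|\le M+J,\qquad j\le J,\qquad \mathrm{err}_S(h)+|\mathrm{Bad}_S(q,h,j)|\le\mathrm{opt}(S)+N+2J/\varepsilon .$$

As $jp\le1/8$, every $z\in S$ with $\varphi_q(z)>3/8$ is either an error of $h$ or a member of $\mathrm{Bad}_S(q,h,j)$. By Lemma B.2, except with further probability $\beta/8$,
$$\sum_t|B_t|\le2(M+J),\qquad \mathrm{err}_S(g_{\mathbf B})\le\mathrm{opt}(S)+N+2J/\varepsilon .$$
Finally, $N=672\,T^2(L+2)mJ/\varepsilon=O(d^2\ell^6/\varepsilon)$. ∎

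### B.3 Proof of Corollary 3.2

Condition on $S$ and $U$. The law of the state is within a factor $e$ of that of $A(S\setminus U)$. Hence, except with probability $e\beta$, it satisfies the conclusions of Theorem 3.1 for $S\setminus U$. Its classifier $g$ then has
$$\mathrm{err}_S(g)\le\mathrm{opt}(S)+K+\tilde O(d^2K/\varepsilon).$$

Bernstein's inequality, applied to a fixed hypothesis of risk at most $\nu+1/n$, gives $\mathrm{opt}(S)/n\le\nu+O(\sqrt{\nu\ell/n}+\ell/n)$ except with probability $\beta$. Majority votes of $T$ hypotheses induce at most $(2n+1)^{dT}$ labelings of $2n$ points. Theorem D.5 with $\Delta=\tilde O(d/n)$ completes the proof. ∎

### B.4 Auxiliary Results

**Lemma B.1.** Fix $S$, a minimizer $h^*$ of $\mathrm{err}_S$ in $\mathcal H$, and any $a,p\in(0,1]$. With probability at least $1-\beta/4$ over the pools, some $q\in\mathcal Q(\mathbf P)$ has $|q|\le M$ and $|\mathrm{Bad}_S(q,h^*,0)|\le N$.

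**Proof.** We build a plan while revealing the pools. Set $h_0=h^*$. In round $t$, the hypotheses $h_0,\dots,h_{t-1}$ determine $q_t$ on all of $S$ by (1). Draw $P_t$, draw $B_t\subseteq P_t$ with rates $q_t$, and set $h_t=h_{B_t}$. Since $h^*$ makes no error on $B_t$, neither does $h_t$.

Let $q$ be the resulting table, and let $W_t=\sum_{z\in S}q_t(z)$ for $t\le T+1$. We exclude three events, each of probability at most $\beta/16$.

*Total weight.* Given the earlier rounds, each $z$ enters $B_t$ independently with probability $aq_t(z)$. A hypothesis whose errors on $S$ have $q_t$-weight above $m/a$ is thus consistent with $B_t$ with probability at most $e^{-m}$. Take a union bound over $T$ rounds and $G$ labelings. Outside the resulting event, the errors of every $h_t$ have $q_t$-weight at most $m/a$.

Only the rates of these errors change, and they at most double, so $W_{t+1}\le W_t+m/a$. Since $W_1\le1\le m/a$, we obtain $W_t\le tm/a$ for all $t\le T+1$.

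*Mass.* Given the earlier rounds, $\sum_{z\in P_t}q_t(z)$ is a sum of independent $[0,1]$ variables with mean $aW_t$. By Theorem D.2, the probability that this mean is at most $Tm$ while the sum exceeds $2Tm$ is at most $e^{-Tm/3}\le e^{-m}$. Excluding this for all $t\le T$ gives $|q|\le2T^2m=M$.

*Redrawing the bags.* Let $f_t(z)$ be the probability that $h_t$ errs on $z$, given the earlier rounds and $P_t$. This conditioning determines row $t$ of the table, and $B_t$ is drawn from that row. Therefore $\sum_tf_t(z)=T\varphi_q(z)$. By Theorem D.3 and a union bound over $S$, we may assume that
$$\varphi_q(z)\le c_{T+1}(z)/T+1/8\qquad\text{for all }z\in S.$$

Since $L/T\le1/8$, each $z\in\mathrm{Bad}_S(q,h^*,0)$ has $c_{T+1}(z)>L$, and hence $q_{T+1}(z)=p$. There are at most $W_{T+1}/p\le N$ such records. The construction succeeds with probability at least $1-3\beta/16$, so the pools admit a suitable table with at least this probability. ∎

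**Lemma B.2.** Let $\mu\ge M$, and draw bags from a table with $|q|\le\mu$. With probability at least $1-\beta/8$, we have $\sum_t|B_t|\le2\mu$, and $g_{\mathbf B}$ is correct on every $z\in S$ with $\varphi_q(z)\le3/8$.

**Proof.** By Theorem D.2, the size bound fails with probability at most $e^{-\mu/3}\le\beta/16$. The bags are independent, and an error of $g_{\mathbf B}$ requires at least $T/2$ of the hypotheses to err. By Theorem D.3, this has probability at most $e^{-T/32}$ for each such $z$. A union bound finishes the proof. ∎

**Lemma B.3.** In the notation of Section B.2, let $q^+$ be a preimage of $q$. The difference $\mathrm{cost}_{S^+}(q^+)-\mathrm{cost}_S(q)$ lies in $[-1,2+\varepsilon/2]$. If $w=0$, it lies in $[0,\varepsilon/2]$.

**Proof.** For any $h$, the record $u$ can be an error of $h$ or a member of the bad set, but not both. Its own contribution to the cost is thus between $0$ and $\varepsilon/2$. If $w=0$, then $q^+=q$ and nothing else changes.

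In general, couple the draws from $q^+$ and $q$ so that they agree on $S$. Each bag then differs with probability at most $p$, so $|\varphi_{q^+}(z)-\varphi_q(z)|\le p$ for all $z$. Consequently,
$$\mathrm{Bad}_S(q,h,j+1)\subseteq\mathrm{Bad}_{S^+}(q^+,h,j),$$
$$\mathrm{Bad}_{S^+}(q^+,h,j+1)\setminus\{u\}\subseteq\mathrm{Bad}_S(q,h,j).$$
By the first inclusion, the minimum in the cost falls by at most $1$. By the second, it rises by at most $1+\varepsilon/2$. The mass rises by an amount between $0$ and $Tp\le1/8$. ∎

## C. Proofs from Section 4

### C.1 Proof of Theorem 4.1

Let $r=\lfloor dR/(100s)\rfloor\le R$, and assume $r\ge1$. Take shattered points $x_1,\dots,x_d$. Independently for each $i$:

1. Draw a uniform label $y_i$, and let $Z_i$ consist of $R$ records $(x_i,y_i)$ with fixed identifiers.
2. Draw a uniform $r$-element subset $V_i\subseteq Z_i$.
3. Toss a fair coin, and accordingly put either $Z_i$ or $V_i$ in $S$.

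The dataset is realizable and has at most $n$ records. Write $S_{-i}$ for the part contributed by the other indices. Let $b_i$ be the expected number of records of $Z_i$ stored by $A(S_{-i}\cup Z_i)$. The memory bound gives $\sum_ib_i\le2s$.

The run on $S_{-i}\cup Z_i$ is independent of which identifiers form $V_i$. It therefore stores a member of $V_i$ with probability at most $rb_i/R$. Deleting $Z_i\setminus V_i$ adds no stored records, so indistinguishability gives
$$\Pr\big(A(S_{-i}\cup V_i)\text{ stores a member of }V_i\big)\le erb_i/R+0.01 .\tag{3}$$

The classifier of $A(S_{-i})$ is independent of $y_i$, so it errs on $(x_i,y_i)$ with probability $1/2$. By indistinguishability, the classifier of $\mathrm{Del}_{V_i}A(S_{-i}\cup V_i)$ errs there with probability at least $0.49/e$. By laziness, this deletion changes nothing outside the event in (3). Hence
$$\sum_{i=1}^d\Pr\big(A(S_{-i}\cup V_i)\text{ errs on }(x_i,y_i)\big)\ge d\Big(\frac{0.49}e-0.01\Big)-\frac{2ers}R\ge\frac d{10},$$
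where the last step uses $rs/R\le d/100$.

Index $i$ contributes $V_i$ with probability $1/2$, and an error then counts $r$ times. The expected number of errors is thus at least $dr/20$, and some fixed dataset attains this average. ∎

### C.2 Proof of Theorem 4.2

Let $k=\lceil\log_2(2/\beta)\rceil$, $\kappa=\varepsilon/(3k)$ and $a=\kappa/T$. The state has $k$ independent slots. Each slot draws its own pools at rate $a$, and is left blank with probability $1/2$. Otherwise it holds a tuple $\mathbf B$ with $B_t\subseteq P_t$ and $\sum_t|B_t|\le2M$, chosen with probability proportional to $e^{-\kappa\,\mathrm{err}_S(g_{\mathbf B})}$.

Deleting $u$ blanks every slot that contains $u$. The classifier is $g_{\mathbf B}$ for the first nonblank slot, or a constant if there is none. This scheme is lazy and stores at most $2Mk=O(d\ell^4)$ records.

*Privacy.* Compare one slot trained on $S\cup\{u\}$, after deletion of $u$, with one trained on $S$. Couple their pools as in Section B.2, and call the normalizers $Z^+$ and $Z$. The record $u$ lies in some pool with probability at most $aT=\kappa$, independently of the pools on $S$.

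Every candidate tuple for $S$ remains a candidate, and its weight is multiplied by a number in $[e^{-\kappa},1]$. Thus $Z^+\ge e^{-\kappa}Z$ always, and $Z^+\le Z$ when $u$ lies in no pool. The probability of each tuple is therefore multiplied by a number in $[(1-\kappa)e^{-\kappa},e^\kappa]$. The probability of a blank is multiplied by a number in $[1,1+\kappa]$.

All these factors lie in $[e^{-3\kappa},e^{3\kappa}]$. Multiplying over the $k$ slots shows that the scheme is $\varepsilon$-forgetting.

*Accuracy.* All slots are blank with probability at most $\beta/2$. Otherwise consider the first nonblank slot. Apply Lemmas B.1 and B.2 with $p=1$ and $\mu=M$. With probability at least $1-\beta/4$, the pools of this slot admit a candidate with at most $\mathrm{opt}(S)+2Tm/a$ errors.

There are at most $(nT+1)^{2M}$ candidates. By Theorem D.4, except with further probability $\beta/4$, the excess error is at most
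$$\frac{2Tm}a+\frac{2M\ln(nT+1)+\ln(4/\beta)}\kappa=O\Big(\frac{d\ell^5}\varepsilon\Big).\qquad∎$$

## D. Helpful Theorems

**Theorem D.1 (Sauer–Shelah).** A class of VC dimension $d$ induces at most $(n+1)^d$ labelings of $n$ points.

**Theorem D.2 (Chernoff).** A sum of independent $[0,1]$ variables with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

**Theorem D.3 (Hoeffding–Azuma).** Let $X_1,\dots,X_T\in\{0,1\}$ be adapted to a filtration $(\mathcal F_t)$, and let $D=\sum_t(X_t-\mathbb E[X_t\mid\mathcal F_{t-1}])$. Each of the events $D\ge T/8$ and $D\le-T/8$ has probability at most $e^{-T/32}$.

**Theorem D.4 (McSherry and Talwar, 2007).** Draw $q$ from a finite set $\mathcal Q$ with probability proportional to $e^{-c(q)}$. Then $c(q)\le\min c+\ln(|\mathcal Q|/\gamma)$ with probability at least $1-\gamma$.

**Theorem D.5 (Vapnik–Chervonenkis; see Boucheron et al., 2005, Section 5).** Suppose a class satisfies the usual measurability conditions and induces at most $\Pi$ labelings of any $2n$ points. Let $\Delta=\ln(4\Pi/\beta)/n$. With probability at least $1-\beta$ over $n$ independent draws, every member with empirical risk $\hat r$ has risk at most $\hat r+2\sqrt{\hat r\Delta}+4\Delta$.
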